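# Data-Dependent Antithetic Partitions for the $m\times2$ Cross-Validated Estimator of the Generalization Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance of an $m\times2$ cross-validated estimator exceeds that of complete cross validation, the average over all half splits of $n$ samples, by a term due to the choice of partitions. For $m\le n/2$, no scheme that ignores the data, block regularization included, can guarantee a term of smaller order than $1/(mn)$ for the nearest-neighbor classifier. This paper constructs $m\ge2$ partitions that depend on the data jointly, while each one is exactly uniform. For every learning algorithm, the estimator keeps its usual expectation, and its partition variance is at most $1/(m-1)+1/n$ times that of one random partition. Now consider classifiers determined by the labels of the $k$ nearest neighbors, on any set of distinct points in $\mathbb R^d$, with $k$, $d$, and the number of classes fixed. Two partitions then give a partition variance of $O(n^{-2}\log^6n)$, simultaneously for all such classifiers. For fixed $m$, this rate is optimal up to logarithms. Data-independent schemes need at least of the order of $n/\log^6n$ partitions to reach it. Bounds are also proved for continuous neighbor rules and for finite lists of quadratic criteria. The main tool generates a uniform partition from Gaussian variables so that local or quadratic statistics of the partition become nearly linear, with an error bound that does not depend on their dimension.

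## 1 Introduction

Repeated two-fold cross validation is a standard way to estimate the generalization error and to compare learning algorithms (Dietterich, 1998; Alpaydin, 1999). Its result has two sources of randomness: the data set and the partitions. Averaging over all half splits removes the second source, but only a few splits can be run in practice. It is therefore natural to ask how close $m$ well-chosen partitions can come to the complete average.

Building on McCarthy (1976), Wang, Wang, Li, Yang, and Yang (2017) proposed block-regularized $m\times2$ cross validation ($m\times2$ BCV). It uses an orthogonal array to keep the overlap of training sets from different partitions near $n/4$. The variance reductions they reported are below 1% on simulated data and at most about 10% on real data. Later theory also concerns partitions chosen without reference to the data. O'Connell and Speiser (2026) analyzed balanced designs and showed that exact balance of all pairs of samples takes more fits than leave-one-out. Du, Liu, Li, and Guo (2026) found the worst-case mean squared error for independent random partitions.

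Wang et al. (2017) closed with a different proposal. Measures of the difference between the two halves, such as differences in word or tag frequencies, should become conditions on the partitions, so as to reduce the variance further. They left open how to formulate these conditions and how to construct the partitions. Methods that make two halves alike are now available (Joseph & Vakayil, 2022; Dwivedi & Mackey, 2024; Harshaw, Sävje, Spielman, & Zhang, 2024). In cross validation, however, making the halves alike can change the quantity being estimated.

**Example 1.** Let the data consist of $n/2$ pairs of near duplicates. The members of a pair share a label, and the labels of different pairs are independent fair coins. The nearest-neighbor rule is right on a test sample whose duplicate is in the training set, and otherwise it is wrong with probability $1/2$. The complete estimate thus has expectation close to $1/4$. A partition that makes the halves as alike as possible separates every pair and reports no errors.

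The approach taken here leaves the distribution of each partition untouched and uses the data only to couple the partitions. If one partition separates too many duplicates, the others compensate. They do so at the same time for a whole family of statistics. The results are as follows.

1. For every algorithm, the estimator has the same expectation as ordinary $m\times2$ cross validation. Its partition variance is bounded in terms of the part of the two-fold estimator that a chosen family of local or quadratic statistics fails to explain (theorem 1).
2. For classifiers based on the labels of $k$ nearest neighbors, with fixed $k$, dimension, and number of classes, two partitions reproduce complete cross validation with mean squared error $O(n^{-2}\log^6n)$. For a fixed continuous neighbor rule, the error is $o(1/n)$. The construction uses the neighborhoods but not the rule or the loss (theorem 2).
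3. For a given list of $N$ quadratic criteria, the variance of one partition is divided by the stable rank of the criterion, up to a factor of order $N\log^2n$ (theorem 3).
4. Data-independent schemes need nearly $n$ partitions to match the first bound in item 2. No scheme with fixed $m$ improves its power of $n$, and no scheme gives a comparable gain for all algorithms (theorem 4).

Several ingredients come from earlier work. Antithetic sampling is due to Hammersley and Morton (1956). Liu, Panigrahi, and Soloff (2024) used Gaussian vectors with zero sum for a form of cross validation that perturbs the responses instead of partitioning the samples (see also Chattopadhyay, Liu, & Panigrahi, 2026). The factor $1/(m-1)$ parallels Owen's (1997) bound for Latin hypercube sampling. The form of theorem 1 resembles the ridge bound of Harshaw et al. (2024) for linear statistics. Driving a martingale by the square root of its covariance, and comparing that root with a deterministic one, is the method of Eldan, Mikulincer, and Zhai (2020). Their transport bounds concern sums of independent vectors and grow with the dimension. The bound needed here (lemma 3) concerns nonlinear statistics and is dimension free in each direction.

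Closed formulas for complete cross validation are known for particular neighbor rules and density estimators (Mullin & Sukthankar, 2000; Arlot & Lerasle, 2016). The aim here is different: to produce partitions that can be fixed once for a data set and then used with any algorithm.

Section 2 gives the definitions, and section 3 proves the general variance bound. Section 4 constructs the partitions. Section 5 treats neighbor rules and quadratic criteria, section 6 gives the lower bounds, and section 7 concludes.

## 2 Notations and Definitions

Let $D_n=\{z_1,\dots,z_n\}$ be a data set with $n=2\nu\ge4$. Let $\mathcal A$ be a learning algorithm and $L$ a loss function. Any random seed of $\mathcal A$ is fixed in advance. Unless stated otherwise, $D_n$ is fixed and arbitrary, and expectations refer to the partitions. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|X\|_2=(E|X|^2)^{1/2}$. The letter $C$ denotes an absolute constant.

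**Definition 1.** *A partition is an element of $\Omega=\{\varepsilon\in\{-1,1\}^n:\sum_i\varepsilon_i=0\}$. Its two-fold estimator is*
$$\hat\mu(\varepsilon)=\frac1n\sum_{i=1}^nL\big(\mathcal A(\{z_j:\varepsilon_j\ne\varepsilon_i\});z_i\big).$$
*The complete estimator $\bar\mu$ is the mean of $\hat\mu$ over $\Omega$. For a function $f$ on $\Omega$, $v(f)$ is its variance under the uniform distribution.*

**Definition 2.** *A scheme draws partitions $\varepsilon^1,\dots,\varepsilon^m$ from a joint distribution that may depend on $D_n$. It is uniform if each $\varepsilon^a$ is uniform on $\Omega$ for every $D_n$. Its estimator and its partition variance are*
$$\hat\mu_{m\times2}=\frac1m\sum_{a=1}^m\hat\mu(\varepsilon^a),\qquad V=E(\hat\mu_{m\times2}-\bar\mu)^2.$$

**Remark 1.** A uniform scheme satisfies $E(\hat\mu_{m\times2}\mid D_n)=\bar\mu$. For i.i.d. samples and a square-integrable loss, the estimator is therefore unbiased for the generalization error at training size $n/2$, and
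$$\operatorname{Var}(\hat\mu_{m\times2})=\operatorname{Var}(\bar\mu)+EV.$$
Only $V$ can be influenced by the scheme. Independent partitions give $V=v(\hat\mu)/m$.

For a function $\Psi$ of signs, let $\partial_i\Psi$ be half the difference between its values at $\varepsilon_i=1$ and at $\varepsilon_i=-1$.

**Definition 3.** *A measure is a map $\Psi:\{-1,1\}^n\to\mathbb R^p$, which may depend on $D_n$. It is admissible with constant $\kappa>0$ in either of the following cases.*

*(a) Local measure. There is a graph on the samples whose closed neighborhoods $\Gamma_i$ have at most $\Delta$ elements, such that $\partial_i\Psi$ depends only on the signs in $\Gamma_i$ and $|\partial_i\Psi|\le B$. Then $\kappa=3B\sqrt\Delta$.*

*(b) Quadratic measure. The coordinates are $\Psi_l(\varepsilon)=\varepsilon^\top K_l\varepsilon$, with symmetric matrices $K_l$ such that $\|\sum_lK_l^2\|\le\lambda^2$. Then $\kappa=20\lambda$.*

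**Remark 2.** The dimension $p$ does not enter $\kappa$. In example 1, the number of separated pairs is local. For text, join two sentences when they share a rare word. The number of occurrences of rare words that are absent from the opposite half is then local, with constants determined by the maximum sentence length and the frequency threshold.

## 3 Theoretical Analysis of the Partition Variance

A pairing $M$ divides the samples into $\nu$ pairs. Let $P$ be the $n\times\nu$ matrix whose $j$th column has entries $1$ and $-1$ at the members of pair $j$ and zeros elsewhere. If $M$ and $\eta\in\{-1,1\}^\nu$ are independent and uniform, then $P\eta$ is uniform on $\Omega$. The first lemma shows that little is lost when all partitions share one pairing.

**Lemma 1.** *For every function $f$ on $\Omega$, $\operatorname{Var}\big(E[f(P\eta)\mid M]\big)\le v(f)/n$.*

**Proof.** Let $\varepsilon$ and $\varepsilon'$ be conditionally independent copies of $P\eta$ given $M$, and put $\mathcal Kf(\varepsilon)=E[f(\varepsilon')\mid\varepsilon]$. For centered $f$, the variance in question is $\langle f,\mathcal Kf\rangle$.

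The space $L^2(\Omega)$ is the sum of inequivalent irreducible representations $\mathcal V_0,\dots,\mathcal V_\nu$ of the symmetric group, and $\mathcal V_j$ contains $f_j=\prod_{l\le j}(\varepsilon_{2l-1}-\varepsilon_{2l})$ (see Filmus, 2016). Since $\mathcal K$ commutes with permutations, it acts on $\mathcal V_j$ as a scalar $c_j$.

To find $c_j$, take $\varepsilon=(1,-1,1,-1,\dots)$. Given $\varepsilon$, the pairing is a uniform bijection between the odd and the even indices. Moreover, $\varepsilon'_i=\sigma_i\varepsilon_i$, where the signs $\sigma_i$ agree within pairs and are otherwise independent and fair. Hence
$$c_j=2^{-j}E\prod_{l\le j}(\sigma_{2l-1}+\sigma_{2l}).$$
Given $M$, a monomial in this product has mean one if its indices form a union of pairs of $M$, and mean zero otherwise. So $c_j=0$ for odd $j$. For even $j$ with $2\le j\le\nu$,
$$c_j=2^{-j}\binom j{j/2}\Big/\binom\nu{j/2}\le\frac1{2\nu}=\frac1n.\qquad\square$$

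Next, let $Z^1,\dots,Z^m$ be independent standard normal vectors with average $\bar Z$, and put
$$\zeta^a=\sqrt{\frac m{m-1}}\,(Z^a-\bar Z).\tag{3.1}$$
Each $\zeta^a$ is standard normal, and $\sum_a\zeta^a=0$.

**Lemma 2.** *Let $\omega^1,\dots,\omega^m$ be i.i.d. and independent of the vectors in equation 3.1. If $e(\zeta^1,\omega^1)$ has mean zero and finite variance, then*
$$E\Big(\frac1m\sum_ae(\zeta^a,\omega^a)\Big)^2\le\frac{Ee(\zeta^1,\omega^1)^2}{m-1}.$$

**Proof.** Let $W_h$ be the squared norm of the Hermite component of degree $h$ of $E(e\mid\zeta^1)$. Two different vectors in equation 3.1 have cross-covariance $\varrho I$, where $\varrho=-1/(m-1)$. By Mehler's formula, two different summands have covariance $\sum_{h\ge1}\varrho^hW_h\le\varrho^2Ee^2$. Finally, $1/m+(1-1/m)\varrho^2=1/(m-1)$. $\square$

Linear functions of $\zeta$ cancel exactly in the average. The key step is to make the measure nearly linear in $\zeta$.

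**Lemma 3.** *Let $\Psi$ be admissible with constant $\kappa$, and fix a pairing. There is a measurable function $\eta=\eta(\zeta,\omega)$ of two independent standard normal vectors with the following properties.*

*(i) The vector $\eta$ is uniform on $\{-1,1\}^\nu$.*

*(ii) For every $w\in\mathbb R^p$, there is a linear function $\ell_w$ such that*
$$\big\|\langle w,\Psi(P\eta)-E\Psi(P\eta)\rangle-\ell_w(\zeta)\big\|_2\le5\kappa|w|\log n.$$

Section 4 constructs this function and proves the lemma.

**Definition 4.** *The antithetic scheme for $\Psi$ draws, independently, one uniform pairing, the vectors of equation 3.1, and standard normal vectors $\omega^1,\dots,\omega^m$. It returns $\varepsilon^a=P\eta(\zeta^a,\omega^a)$ for $a=1,\dots,m$.*

**Theorem 1.** *Let $m\ge2$, and let $\Psi$ be admissible with constant $\kappa$. The antithetic scheme is uniform. For every algorithm and loss, and indeed for every real function $\hat\mu$ on $\Omega$,*
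$$V\le\frac1{m-1}\inf_{w\in\mathbb R^p}\left\{\sqrt{v\Big(\hat\mu-\frac{\langle w,\Psi\rangle}n\Big)}+\frac{5\kappa|w|\log n}n\right\}^2+\frac{v(\hat\mu)}n.\tag{3.2}$$

**Proof.** Uniformity follows from lemma 3(i). Fix $w$, let $\mu_M=E[\hat\mu(P\eta)\mid M]$, and put
$$e(\zeta,\omega)=\hat\mu(P\eta)-\mu_M-\ell_w(\zeta)/n.$$
Given $M$, this function has mean zero. Since $\sum_a\ell_w(\zeta^a)=0$,
$$\hat\mu_{m\times2}-\bar\mu=\frac1m\sum_ae(\zeta^a,\omega^a)+(\mu_M-\bar\mu).$$
The two terms are uncorrelated. Lemma 2, applied given $M$, and lemma 1 yield
$$V\le\frac{Ee^2}{m-1}+\frac{v(\hat\mu)}n.$$

Let $f=\hat\mu-\langle w,\Psi\rangle/n$. Then $e$ is the sum of $f(P\eta)-E[f(P\eta)\mid M]$ and $1/n$ times the error in lemma 3(ii). The first of these has second moment at most $v(f)$. The triangle inequality completes the proof. $\square$

The choice $w=0$ gives a guarantee that holds even when the measure is irrelevant to the algorithm.

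**Corollary 1.** *For every algorithm and loss, the antithetic scheme has $V\le\big(\frac1{m-1}+\frac1n\big)v(\hat\mu)$.*

## 4 Construction Algorithm of the Antithetic Partitions

Fix the pairing, and extend $F(\eta)=\Psi(P\eta)$ to a function on $[-1,1]^\nu$ that is affine in each coordinate. The symbol $\partial_j$ then agrees with the partial derivative. Let $\mathcal N$ be the standard normal distribution function, and let $T=n^2$.

The inputs are $\zeta=(\zeta_1,\dots,\zeta_T)$ and $\omega=(\omega_1,\dots,\omega_T)$, with $\zeta_t\in\mathbb R^p$ and $\omega_t\in\mathbb R^\nu$. Start from $S_0=0\in\mathbb R^\nu$. For $t=1,\dots,T$, write $\tau=T-t+1$ and perform three steps.

1. For each $j$, compute
$$x_j=2\mathcal N(S_{t-1,j}/\sqrt\tau)-1,\qquad s_j=2\mathcal N'(S_{t-1,j}/\sqrt\tau)/\sqrt\tau.$$
2. Let $J_t$ be the $p\times\nu$ matrix with columns $s_j\partial_jF(x)$. Put $A_t=J_tJ_t^\top$ and $U_t=(A_t^{1/2})^+J_t$, where $+$ denotes the pseudoinverse.
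3. Set $\xi_t=U_t^\top\zeta_t+(I-U_t^\top U_t)\omega_t$ and $S_t=S_{t-1}+\xi_t$.

The output is $\eta=\operatorname{sign}(S_T)$.

The matrix $U_t^\top U_t$ is an orthogonal projection determined by the earlier inputs. Hence $\xi_t$ is standard normal given those inputs. The increments $\xi_t$ are therefore i.i.d., and $\eta$ is exactly uniform. Also, $J_t=A_t^{1/2}U_t$, and $U_tU_t^\top$ projects onto the range of $A_t$. Thus
$$J_t\xi_t=A_t^{1/2}\zeta_t.\tag{4.1}$$

Let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_t$. Given $\mathcal F_{t-1}$, the coordinates of the walk are independent, $\eta_j$ has mean $x_j$, and $\xi_{t,j}\eta_j$ has mean $s_j$. Consequently,
$$s_j\partial_jF(x)=E[\xi_{t,j}F(\eta)\mid\mathcal F_{t-1}],\qquad s_j^2\le1/\tau.\tag{4.2}$$

**Lemma 4.** *For $f:\{-1,1\}^\nu\to\mathbb R$, let*
$$R=f(\eta)-Ef(\eta)-\sum_{t=1}^T\big\langle E[\xi_tf(\eta)\mid\mathcal F_{t-1}],\xi_t\big\rangle.$$
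*Then $ER^2\le2T^{-1/2}\sum_jE(\partial_jf(\eta))^2$.*

**Proof.** The sum in the definition of $R$ is the orthogonal projection of $f(\eta)$ onto the variables $\sum_t\langle a_t,\xi_t\rangle$ with $a_t$ measurable with respect to $\mathcal F_{t-1}$.

Put $G=S_T/\sqrt T$, and expand $f(\operatorname{sign}G)=\sum_hf_h(G)$ into Hermite components with squared norms $W_h$. Gaussian integration by parts gives
$$E[\xi_tf_h(G)\mid\mathcal F_{t-1}]=T^{-1/2}E[\nabla f_h(G)\mid\mathcal F_{t-1}].$$
These vectors are orthogonal in $L^2$ for different $h$, and their squared norms are $T^{-1}hW_h((t-1)/T)^{h-1}$. Comparing a Riemann sum with $\int_0^1hu^{h-1}du=1$ yields
$$ER^2=\sum_{h\ge1}W_h\Big[1-\frac1T\sum_{t=1}^Th\Big(\frac{t-1}T\Big)^{h-1}\Big]\le\sum_hW_h\min\Big(1,\frac hT\Big)\le2\sum_hW_h(1-e^{-h/T}).$$

The last expression equals $E(f(\operatorname{sign}G)-f(\operatorname{sign}G'))^2$, where $G'$ is a standard normal vector with coordinatewise correlation $e^{-1/T}$ to $G$. The signs differ independently, each with probability
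$$\delta=\frac{\arccos(e^{-1/T})}\pi\le\frac{\sqrt{2/T}}\pi.$$
In terms of the Walsh coefficients $\hat f(I)$, the expression is
$$2\sum_I\hat f(I)^2\big(1-(1-2\delta)^{|I|}\big)\le4\delta\sum_I|I|\hat f(I)^2=4\delta\sum_jE(\partial_jf)^2.$$
Since $4\sqrt2/\pi<2$, the lemma follows. $\square$

Write $\bar A_t=EA_t$. Admissibility is used only through the next lemma, which is proved in the appendix.

**Lemma 5.** *If $\Psi$ is admissible with constant $\kappa$, then $E|\partial_jF(\eta)|^2\le\kappa^2$ for all $j$. Moreover, for all $t$ and all $u\in\mathbb R^p$,*
$$E|(A_t-\bar A_t)u|^2\le\frac{\kappa^2}\tau\,u^\top\bar A_tu.\tag{4.3}$$

The following lemma passes to square roots without losing a factor of the dimension. It needs no lower bound on the eigenvalues.

**Lemma 6.** *Let $A$ be a random positive semidefinite matrix with mean $\bar A$. Suppose that $\theta>0$, $\|\bar A\|\le n\theta^2$, and $E|(A-\bar A)u|^2\le\theta^2u^\top\bar Au$ for all $u$. Then for all $w$,*
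$$\|(A^{1/2}-\bar A^{1/2})w\|_2\le2\theta\sqrt{\log n}\,|w|.$$

**Proof.** Put $X=A^{1/2}$, $Y=\bar A^{1/2}$, and $H(s)=e^{-sX}(X-Y)e^{-sY}w$. As in the usual solution of Sylvester's equation, $H'(s)=-e^{-sX}(A-\bar A)e^{-sY}w$. Therefore
$$(X-Y)w=H(1/\theta)+\int_0^{1/\theta}e^{-sX}(A-\bar A)e^{-sY}w\,ds.$$
Because $ye^{-sy}\le1/(es)$ for $y\ge0$, we have $|H(1/\theta)|\le2\theta|w|/e$.

The matrix $e^{-sX}$ is a contraction, and $e^{-sY}w$ is not random. By Minkowski's inequality and the hypothesis, the integral has $L^2$ norm at most
$$\theta\int_0^{1/\theta}|Ye^{-sY}w|\,ds.$$
Split this last integral at $s_0=1/(\theta\sqrt n)$. The part below $s_0$ is at most $s_0\|Y\||w|\le|w|$. By the Cauchy–Schwarz inequality and the spectral theorem, the remaining part is at most
$$\Big(\int_{s_0}^{1/\theta}\frac{ds}s\Big)^{1/2}\Big(\int_0^\infty s|Ye^{-sY}w|^2ds\Big)^{1/2}\le\sqrt{\frac{\log n}2}\cdot\frac{|w|}2.$$
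Finally, $2/e+1+\sqrt{(\log n)/8}\le2\sqrt{\log n}$ for $n\ge4$. $\square$

**Proof of Lemma 3.** Part (i) was shown above. For part (ii), define
$$\ell_w(\zeta)=\sum_t\langle\bar A_t^{1/2}w,\zeta_t\rangle.$$
Apply lemma 4 to $f=\langle w,F\rangle$. By equations 4.1 and 4.2,
$$f(\eta)-Ef(\eta)-\ell_w(\zeta)=R+\sum_t\big\langle(A_t^{1/2}-\bar A_t^{1/2})w,\zeta_t\big\rangle.$$
Lemmas 4 and 5 give $ER^2\le2n^{-1}\nu\kappa^2|w|^2=\kappa^2|w|^2$.

Since $\partial_jF(x)=E[\partial_jF(\eta)\mid\mathcal F_{t-1}]$, Jensen's inequality gives $\|\bar A_t\|\le\operatorname{tr}\bar A_t\le\nu\kappa^2/\tau$. Thus lemma 6 applies with $\theta^2=\kappa^2/\tau$. The terms of the last sum are martingale differences for the filtration of the inputs, so its second moment is at most
$$4\kappa^2|w|^2\log n\sum_{\tau=1}^T\frac1\tau\le12\kappa^2|w|^2\log^2n.$$
The lemma follows from $1+\sqrt{12}\log n\le5\log n$. $\square$

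## 5 Partition Variance of Two Families of Estimators

### 5.1 Neighbor Rules

The following definition is a version of the local rules of Rogers and Wagner (1978).

**Definition 5.** *Suppose that each sample ranks the other $n-1$. The rankings have hubness $\gamma\ge1$ if, for every $r$, no sample occupies one of the first $r$ places in more than $\gamma r$ rankings.*

*Fix $1\le k\le\nu$ and a map $\pi$, possibly depending on the data, from $(k+1)$-tuples of indices to a set $\mathcal X$. Given a partition, let $j_1,\dots,j_k$ be the first $k$ samples in the ranking of $i$ that lie on the side opposite to $i$. The pattern of $i$ is $\pi_i(\varepsilon)=\pi(i,j_1,\dots,j_k)$. A neighbor rule is an algorithm and loss for which the test loss of sample $i$ equals $g(\pi_i(\varepsilon))$ for some $g:\mathcal X\to[0,1]$. Its two-fold estimator is*
$$\hat\mu_g(\varepsilon)=\frac1n\sum_ig(\pi_i(\varepsilon)).$$

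Distinct points of $\mathbb R^d$, ranked by Euclidean distance with ties broken in any way, have hubness bounded by a constant that depends only on $d$. This is the cone argument of Stone (1977). Cover the space by finitely many cones with apex at a given sample and angular diameter below $60^\circ$. Within each cone, only the $r$ points closest to the apex can rank it among their first $r$.

**Example 2.** Let the pattern be $(y_i,y_{j_1},\dots,y_{j_k})$. With $c$ classes, $\mathcal X$ has $c^{k+1}$ elements. The neighbor rules include all majority, rank-weighted, and cost-sensitive votes among at most $k$ neighbors. With responses in $[0,1]$, the neighbor mean and the neighbor median under squared or absolute loss give Lipschitz functions $g$ on $[0,1]^{k+1}$.

Let $R_i$ be the place of $j_k$ in the ranking of $i$.

**Lemma 7.** *Under a uniform partition, $\Pr(R_i>r)\le e^{-r/8}$ for all integers $r\ge4k$. If $g:\mathcal X\to[-\delta,\delta]$, then $v(\hat\mu_g)\le C\gamma^2k^2\delta^2/n$.*

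**Proof.** The first claim is trivial for $r\ge n-1$. Otherwise, the number of opposite samples among the first $r$ is hypergeometric with mean at least $r/2$. If $R_i>r\ge4k$, this number is below $r/4$. Hoeffding's (1963) inequality for sampling without replacement gives the claim.

Let $\varepsilon^{ij}$ be $\varepsilon$ with coordinates $i$ and $j$ exchanged. The random transposition walk has spectral gap $2/n$ (Diaconis & Shahshahani, 1981). Hence
$$v(f)\le\frac1{4n}\sum_{i,j}E\big(f(\varepsilon^{ij})-f(\varepsilon)\big)^2.$$
Let $N_i$ be one plus the number of samples $h$ that rank $i$ in one of their first $R_h$ places. Exchanging $i$ and $j$ changes at most $N_i+N_j$ patterns. Thus $v(\hat\mu_g)\le4\delta^2n^{-2}\sum_iEN_i^2$.

Put $b_s=1$ for $s\le4k$ and $b_s=e^{-(s-1)/16}$ for $s>4k$. If $h$ ranks $i$ in place $s$, its contribution to $N_i$ has $L^2$ norm at most $b_s$. The sequence $b_s$ is nonincreasing, so the hubness condition and summation by parts give $\|N_i\|_2\le1+\gamma\sum_sb_s\le C\gamma k$. $\square$

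**Theorem 2.** *Let $m\ge2$, and let the rankings have hubness $\gamma$. In each of the following cases, there is an antithetic scheme that depends on the rankings and on $\pi$, but not on $g$, with the stated property.*

*(i) If $\mathcal X$ has $q$ elements, then*
$$E\sup_{g:\mathcal X\to[0,1]}\Big(\frac1m\sum_a\hat\mu_g(\varepsilon^a)-\bar\mu_g\Big)^2\le\frac{Cq^2\gamma^3(k+\log n)^4\log^2n}{n^2}.$$

*(ii) Let $\mathcal X=[0,1]^D$, and fix $k$, $\gamma$, and $D$. For every fixed continuous $g:\mathcal X\to[0,1]$, $nV\to0$ as $n\to\infty$. If $g$ is Hölder continuous with exponent $\alpha\in(0,1]$, then*
$$V=O\big(n^{-1-\min(1,2\alpha/D)}\log^8n\big).$$
*Both statements are uniform over data sets, rankings of hubness $\gamma$, and maps $\pi$.*

**Proof.** Let $r=\min(n-1,\lceil4k+16\log n\rceil)$. Given $\psi:\mathcal X\to\mathbb R^p$ with $|\psi|\le1$, define
$$\Psi(\varepsilon)=\sum_i\psi(\pi_i(\varepsilon))\,1\{R_i\le r\}.$$
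A term is zero when fewer than $k$ of the first $r$ samples are opposite, so $\Psi$ is defined for all sign vectors. Each term involves $r+1$ samples, and each sample occurs in at most $\gamma r+1$ terms. Join two samples when they occur in a common term. Then $\Psi$ is local with $B=\gamma r+1$ and $\Delta=(r+1)(\gamma r+1)$, and so $\kappa^2\le C\gamma^3r^4$.

Suppose that $\tilde g=\langle w,\psi\rangle$ takes values in $[0,1]$ and that $|g-\tilde g|\le\delta$. We have
$$0\le\hat\mu_{\tilde g}-\frac{\langle w,\Psi\rangle}n\le\frac1n\sum_i1\{R_i>r\},$$
and the right side has second moment at most $n^{-2}$ by lemma 7. Apply the variance bound of lemma 7 to $g-\tilde g$ and to $g$. Theorem 1 then gives
$$V\le\frac{C\gamma^2k^2\delta^2}n+\frac{C(1+|w|^2)\gamma^3(k+\log n)^4\log^2n}{n^2}.\tag{5.1}$$

For part (i), let $\psi$ send the $q$ patterns to the standard basis of $\mathbb R^q$. The indicator of a single pattern satisfies equation 5.1 with $\delta=0$ and $|w|=1$. By linearity, the absolute error for any $g$ is at most the sum of the absolute errors for the $q$ indicators. The triangle inequality in $L^2$ proves the claim.

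For part (ii), put $\Lambda=\lceil D^{-1}\log_2n\rceil$. Give $\psi$ one coordinate for each dyadic cube of level $0,\dots,\Lambda$, equal to $(\Lambda+1)^{-1/2}$ times the indicator of that cube. Let $g_l$ be constant on the cubes of level $l$ and agree with $g$ at their centers. For $l\le\Lambda$, we can write $g_l=\langle w,\psi\rangle$ with $|w|^2\le(\Lambda+1)2^{lD}$. For fixed $l$, equation 5.1 gives
$$\limsup_{n\to\infty}nV\le C\gamma^2k^2\sup|g-g_l|^2.$$
The right side tends to zero as $l\to\infty$.

If $g$ is Hölder continuous, then $|g_l-g_{l-1}|=O(2^{-l\alpha})$. Represent $g_\Lambda=g_0+\sum_{l=1}^\Lambda(g_l-g_{l-1})$ level by level. This gives $\delta=O(n^{-\alpha/D})$ and
$$|w|^2=O\Big(\Lambda\sum_{l=0}^\Lambda2^{l(D-2\alpha)}\Big)=O\big(\max(1,n^{1-2\alpha/D})\log^2n\big).$$
Substitution in equation 5.1 completes the proof. $\square$

**Remark 3.** These schemes never run the learning algorithm. Each term of $\Psi$ involves $r+1$ signs, so its extension to the cube is a sum of at most $2^{r+1}$ values. For fixed $k$ and fixed $q$ or $D$, the construction takes polynomially many steps, counting real arithmetic, evaluations of $\mathcal N$ and $\pi$, and singular value decompositions as exact operations.

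### 5.2 Quadratic Criteria

Some two-fold estimators are exactly quadratic in the partition. One example is prediction of a vector response by its training mean under squared loss. Another is any density estimator that averages a fixed kernel over the training samples, evaluated with the loss $\int f^2-2f(z)$. This includes histogram, projection, and kernel estimators. In both examples, $\hat\mu$ is an even polynomial of degree two, so $\hat\mu=c+\varepsilon^\top Q\varepsilon$ with $Q$ symmetric.

On $\Omega$, adding a diagonal matrix or a matrix $u\mathbf 1^\top+\mathbf 1u^\top$ to $Q$ changes only the constant. We may therefore take $Q$ to have zero diagonal and zero row sums.

**Theorem 3.** *Let $\hat\mu_l=c_l+\varepsilon^\top Q_l\varepsilon$ for $l=1,\dots,N$, where each $Q_l\ne0$ is normalized in this way. Let $\rho_l=\|Q_l\|_F^2/\|Q_l\|^2$ be the stable rank. For $m\ge2$, there is one antithetic scheme, depending on these matrices, whose partition variances satisfy*
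$$\frac{V_l}{v(\hat\mu_l)}\le\frac{CN\log^2n}{(m-1)\rho_l}+\frac1n,\qquad l=1,\dots,N.$$

**Proof.** Under a uniform partition, a product of two distinct signs has mean $-1/(n-1)$. A product of four distinct signs has mean $3/((n-1)(n-3))$. Expanding the square and using the zero row sums gives
$$v(\hat\mu_l)=2\|Q_l\|_F^2\Big(1+\frac2{n-1}+\frac3{(n-1)(n-3)}\Big)\ge2\|Q_l\|_F^2.$$
Take the quadratic measure with $K_l=Q_l/\|Q_l\|$, which is admissible with $\kappa=20\sqrt N$. In theorem 1, let $w$ be $n\|Q_l\|$ times the $l$th basis vector. Then $\hat\mu_l-\langle w,\Psi\rangle/n$ is constant, and
$$V_l\le\frac{10^4N\|Q_l\|^2\log^2n}{m-1}+\frac{v(\hat\mu_l)}n.\qquad\square$$

For independent partitions, the same ratio equals $1/m$. Two antithetic partitions make it tend to zero whenever $\rho_l/(N\log^2n)\to\infty$.

## 6 Selection of $m$

Theorem 2 shows that $m=2$ already removes the leading term of the partition variance for the neighbor rules considered there. The next theorem shows that looking at the data is necessary for this. It also gives the limits of any scheme.

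**Theorem 4.**

*(i) Let the predictors be i.i.d. uniform on $[0,1]$, and let the labels be fair signs, independent of each other and of the predictors. Use the nearest-neighbor classifier with zero-one loss. Every scheme that is independent of the data satisfies*
$$EV\ge\frac1{12n}\Big(\frac1m-\frac1{n-1}\Big).$$

*(ii) For fixed $m$ and all large even $n$, there is a data set on the line for which any $m$ partitions give $|\hat\mu_{m\times2}-\bar\mu|\ge1/(2mn)$ for the same classifier.*

*(iii) Let the samples be distinct, and let $m\le K=|\Omega|/2$. For every scheme, there are an algorithm and a loss in $[0,1]$ with $v(\hat\mu)>0$ and $V\ge(1/m-1/K)\,v(\hat\mu)$.*

**Proof.** For part (i), write
$$\hat\mu(\varepsilon)=\frac12-\frac1{2n}\sum_{i<j}c_{ij}(\varepsilon)y_iy_j,$$
where $c_{ij}\in\{0,1,2\}$ counts how often one of $i,j$ is used to predict the other. These coefficients do not depend on the labels, and the products $y_iy_j$ are orthonormal. If $i$ and $j$ are mutual nearest neighbors in the full data set, then $c_{ij}=1-\varepsilon_i\varepsilon_j$.

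Mutual nearest neighbors correspond to local minima among the $n-1$ exchangeable gaps between consecutive predictors. Their expected number is $(n-3)/3+1=n/3$, and all pairs of indices are equally likely to form such a pair. Put $G=m^{-1}\sum_a\varepsilon^a(\varepsilon^a)^\top$. Keeping only the mutual pairs gives
$$EV\ge\frac1{4n^2}\cdot\frac{n/3}{n(n-1)}\,E\sum_{i\ne j}\Big(G_{ij}+\frac1{n-1}\Big)^2.$$
The matrix $G$ has trace $n$ and rank at most $m$, so $\|G\|_F^2\ge n^2/m$, as in Welch (1974). Its diagonal entries are one, and all its entries sum to zero. The last sum therefore equals $\|G\|_F^2-n^2/(n-1)$, which proves part (i).

For part (ii), let $s=\lceil\log_2m\rceil+2<n/2$. Place $s$ samples of one class in a tight cluster and the remaining samples, of the other class, in a distant tight cluster. Then $\hat\mu=s/n$ if the small cluster lies entirely on one side, and $\hat\mu=0$ otherwise. This event has probability at most $2^{1-s}\le1/(2m)$, and its probability tends to $2^{1-s}>1/(4m)$. Any average of $m$ values is thus either zero or at least $s/(mn)\ge2\bar\mu$. Its distance from $\bar\mu$ is at least $\bar\mu$, which is at least $1/(2mn)$ for large $n$.

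For part (iii), assign an independent fair bit to each of the $K$ classes $\{\varepsilon,-\varepsilon\}$. Every such assignment is a two-fold estimator: the algorithm outputs the bit of its training set, and the loss returns that bit. Average over the assignments. The mean of $V$ is at least $(1/m-1/K)/4$, whereas $v(\hat\mu)\le1/4$. Constant assignments have $V=v(\hat\mu)=0$, so some nonconstant assignment satisfies the claim. $\square$

In the setting of part (i), theorem 2 applies with $k=1$, $q=4$, and $\gamma=2$.

**Corollary 2.** *In that setting, two antithetic partitions give $EV\le Cn^{-2}\log^6n$. A data-independent scheme that attains this bound, including any $m\times2$ BCV, must have $m\ge c\,n/\log^6n$ for an absolute constant $c>0$.*

## 7 Conclusion

Information in the data can reduce the variance of $m\times2$ cross validation without changing its expectation for any algorithm. The conditions are imposed on the set of partitions, and each partition remains uniform. For label-based neighbor classifiers with fixed $k$, dimension, and number of classes, this lowers the worst-case partition variance from order $1/(mn)$ to order $n^{-2}$, up to logarithms, with only two partitions.

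The gain has limits. The neighborhoods or the quadratic forms must be known when the partitions are drawn, and theorem 4(iii) shows that some such restriction is unavoidable. For other algorithms, such as trees or high-dimensional regression, theorem 1 still applies, but I have not shown that an admissible measure explains most of their partition variance. The constants and logarithmic factors are large, the construction uses $n^2$ matrix decompositions per partition, and no experiments are reported. Faster constructions, and admissible measures for further algorithms, are the natural next problems.

## Appendix: Proof of Lemma 5

Fix $t$. The pairs $(x_j,s_j)$ are functions of the independent variables $S_{t-1,j}$, and they satisfy $|x_j|\le1$ and $s_j^2\le1/\tau$.

### A.1 Local Measures

Let pair $j$ consist of samples $i$ and $i'$. Changing $\eta_j$ changes two signs, so $|\partial_jF|\le2B\le\kappa$ at the vertices of the cube. By convexity, the same bound holds inside the cube.

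Let $\Gamma'_j$ be the set of pairs that meet $\Gamma_i\cup\Gamma_{i'}$. It contains $j$ and has at most $2\Delta$ elements. Moreover, $h\in\Gamma'_j$ if and only if $j\in\Gamma'_h$. The column $a_j=s_j\partial_jF(x)$ of $J_t$ depends only on the coordinates in $\Gamma'_j$.

Write $A_tu=\sum_jY_j$, where $Y_j=a_j\langle a_j,u\rangle$. Expand each $Y_j$ into its orthogonal Hoeffding components $Y_{j,I}$, indexed by $I\subseteq\Gamma'_j$. A nonempty set $I$ is contained in at most $2\Delta$ of the sets $\Gamma'_j$. Therefore
$$E|(A_t-\bar A_t)u|^2=\sum_{I\ne\emptyset}E\Big|\sum_jY_{j,I}\Big|^2\le2\Delta\sum_jE|Y_j|^2\le\frac{8\Delta B^2}\tau\sum_jE\langle a_j,u\rangle^2.$$
The last sum is $u^\top\bar A_tu$, and $8\Delta B^2\le\kappa^2$. $\square$

### A.2 Quadratic Measures

Let $H_l$ be twice the off-diagonal part of $P^\top K_lP$. Then $\partial_jF_l(x)=(H_lx)_j$. Since $P^\top P=2I$, every vector $c$ satisfies
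$$\sum_l|P^\top K_lPc|^2\le4\lambda^2|c|^2.$$
Applying this to basis vectors shows that the diagonal parts obey the same bound. Hence, with $\beta=8\lambda$,
$$\sum_l|H_lc|^2\le\beta^2|c|^2.\tag{A.1}$$
In particular, the vectors $b_{ji}=((H_l)_{ji})_l\in\mathbb R^p$ satisfy $b_{ji}=b_{ij}$ and
$$E|\partial_jF(\eta)|^2=\sum_i|b_{ji}|^2\le\beta^2\le\kappa^2.$$

Put $H_u=\sum_lu_lH_l$, $\Sigma=\operatorname{diag}(s_j^2)$, $X=\operatorname{diag}(|x_j|)$, and
$$Z=\sum_{j,i}s_j^2(H_u)_{ji}^2x_i^2.$$
Condition on all the absolute values $|S_{t-1,j}|$. This fixes $\Sigma$ and $X$, and $x=X\sigma$ for a vector $\sigma$ of independent fair signs. The conditional mean of $u^\top A_tu$ is $Z$, so $EZ=u^\top\bar A_tu$.

The $l$th coordinate of $A_tu$ is $\sigma^\top XH_l\Sigma H_uX\sigma$. A quadratic form in independent fair signs has variance at most twice the squared Frobenius norm of its matrix. By equation A.1, the conditional variances of the coordinates therefore sum to at most
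$$2\sum_l\|XH_l\Sigma H_uX\|_F^2\le2\beta^2\|\Sigma H_uX\|_F^2\le\frac{2\beta^2Z}\tau.\tag{A.2}$$

The conditional mean of $A_tu$ is $\sum_{j\ne i}Y_{ji}$, where $Y_{ji}=s_j^2x_i^2(H_u)_{ji}b_{ji}$. The Efron–Stein inequality bounds its total variance by the sum, over $h$, of the second moment of the terms that involve coordinate $h$. That sum is at most
$$2\sum_hE\Big|\sum_iY_{hi}\Big|^2+2\sum_hE\Big|\sum_jY_{jh}\Big|^2\le4\beta^2E\sum_{j,i}s_j^4x_i^4(H_u)_{ji}^2\le\frac{4\beta^2EZ}\tau,\tag{A.3}$$
where the first step uses the Cauchy–Schwarz inequality. Adding the expectation of equation A.2 to equation A.3 proves equation 4.3, because $6\beta^2=384\lambda^2\le\kappa^2$. $\square$
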